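# The Kernel of Group Invariant Random Features: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mroueh, Voinea and Poggio [1] showed that pooling group-transformed random projections into distribution functions gives a kernel equal, up to a truncation error, to a constant minus the mean distance between two orbits. We give a short proof of this theorem from one symmetry and one comparison of Gaussian densities. The proof uses no formula for maxima of correlated Gaussians and quotes no chi-squared tail bound, and both sides of the resulting estimate are sharper. The accompanying uniform concentration theorem follows from a single application of the bounded differences inequality. The same inequality gives the learning rates of [1], where we show that one printed constant has to be changed.

## 1 Introduction

In the theory of invariance of [2], a signal is projected on all transformed copies of a template, and only the distribution of the projections is retained. The main theorem of [1], its Theorem 1, identifies the similarity that these features compute. Its proof quotes Clark's formulas [3] for two moments of the maximum of correlated Gaussians. It then controls the rejected templates with the Cauchy–Schwarz inequality and two quoted chi-squared estimates, one from each side. We show that these ingredients can be removed.

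### 1.1 Invariant Kernels and Distances between Orbits

**Haar Integration.** Let a compact group $G$, with Haar probability measure $\mu$, act orthogonally on $\mathbb R^d$ and preserve a set $\mathcal X\subseteq\mathbb S^{d-1}$. Averaging a kernel over $G$ in each argument makes it invariant [4].

**Mean Distance between Orbits.** The same averaging, applied to a rescaled Euclidean distance, gives
$$d_G(x,z)=\frac1{\sqrt{2\pi d}}\int_G\int_G\|gx-g'z\|\,d\mu(g)\,d\mu(g').$$

### 1.2 Contributions

1. We prove the main theorem of [1] for every dimension and truncation level, with smaller error terms (Theorem 1). The whole proof is Appendix A.1, which uses no other result of this paper or of [1].
2. We prove the concentration theorem of [1] with explicit constants and without any theorem on empirical distribution functions (Theorem 2). The number of group samples no longer depends on the number of templates.
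3. We prove the rates of the learning theorem of [1] (Theorem 3). Here we do not obtain all the printed constants, and we show by an example that the printed bound is false.

## 2 From Orbits to Random Feature Maps

Fix $\varepsilon\in(0,1)$ and put $s=1+\varepsilon$. A template $t\sim\mathcal N(0,I_d/d)$ is accepted if it lies in the ball $A=\{\|t\|^2<s\}$. As in the proof of Theorem 1 in [1], a rejected template contributes zero. Remark 2 covers the alternative of drawing it again. With $g\sim\mu$, define
$$\psi(x,t,\tau)=\mathbf 1_A(t)\,\mathbb P_g\big(\langle x,gt\rangle\le\tau\big),\qquad K_s(x,z)=\mathbb E_t\int_{-s}^s\psi(x,t,\tau)\,\psi(z,t,\tau)\,d\tau .$$
Both are $G$-invariant, because $\mu$ is.

To obtain finitely many features, draw independent templates $t_1,\dots,t_m$ and independent group elements $g_1,\dots,g_r\sim\mu$. (The number $r$ is written $|G|$ in [1].) With bin width $h=s/n$, set
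$$\hat\psi(x,t,\tau)=\frac{\mathbf 1_A(t)}r\sum_{i=1}^r\mathbf 1_{\langle x,g_it\rangle\le\tau},\qquad \Phi(x)=\sqrt{\frac hm}\,\Big[\hat\psi(x,t_j,kh)\Big]_{1\le j\le m,\ -n\le k\le n}.$$
On $A$ we have $|\langle x,gt\rangle|<\sqrt s<s$. The coordinates with $k=-n$ therefore vanish, and sums over $k$ will run over the $2n$ values $-n<k\le n$.

**Remark 1.** In [1], $K_s$ is also written as $\lim_{n\to\infty}\mathbb E\langle\Phi(x),\Phi(z)\rangle$. One must let $r\to\infty$ as well, because the two feature vectors share their group elements. Inequality (6) below proves this limit with a rate.

## 3 The Expected Kernel and Its Uniform Approximation

We state the results here and prove them in Appendix A. Put
$$\beta=(1+\varepsilon)^{d/2}e^{-\varepsilon d/2}.$$
In this notation the error terms of [1] are
$$\delta_1=\frac{e^{-d\varepsilon^2/16}-\beta/2}{\sqrt d},\qquad \delta_2=\frac{e^{-d\varepsilon^2/16}}{\sqrt d}+s\,e^{-d\varepsilon^2/8}.$$

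**Theorem 1 (Expected kernel).** *Let $d\ge1$, $\varepsilon\in(0,1)$ and $x,z\in\mathcal X$, and write $\Delta=K_s(x,z)-\big(s-d_G(x,z)\big)$.*

1. *We have*
$$-\delta_2\ \le\ -s\beta\ \le\ \Delta\ \le\ \frac{\beta}{4d}\ \le\ \delta_1. \tag{1}$$
*In particular, $\varepsilon-\delta_2\le K_s(x,z)-(1-d_G(x,z))\le\varepsilon+\delta_1$.*
2. *For fixed $\varepsilon$, the quantities $\delta_1$, $\delta_2$ and $\Delta$ tend to $0$ as $d\to\infty$, uniformly in $G$, $x$ and $z$.*
3. *The kernel $K_s$ is symmetric and positive semi-definite.*

The idea is to keep the truncation error in one piece. By symmetry, $\Delta$ is the integral of $W-s$ over the rejected templates, where $W$ is the absolute value of a single linear form in $t$. On that region the Gaussian density is at most $\beta$ times a wider Gaussian density, and this bounds $\Delta$ from both sides.

**Remark 2.** 1) The proof uses only that $\|x\|,\|z\|\le1$ and that $g$ and $g^{-1}$ have the same law. It therefore covers local invariance and, after rescaling, inputs in any ball.

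2) If rejected templates are drawn again, the kernel becomes $K_s/\mathbb P(A)$. The bounds $-\delta_2\le\Delta\le\delta_1$ and parts 2 and 3 hold for that kernel too (Appendix D).

**Theorem 2 (Concentration on $N$ points).** *Let $x_1,\dots,x_N\in\mathcal X$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$\max_{i,j}\big|\langle\Phi(x_i),\Phi(x_j)\rangle-K_s(x_i,x_j)\big|\le\frac1n+\frac1r+\sqrt{\Big(\frac8m+\frac{32}r\Big)\log\frac{2N^2}\delta}. \tag{2}$$
*In particular, let $N\ge2$ and $\varepsilon_0,\varepsilon_1,\varepsilon_2,\eta_1,\eta_2\in(0,1)$, and suppose that*
$$n\ge\frac1{\varepsilon_0},\qquad m\ge\frac{24}{\varepsilon_1^2}\log\frac N{\eta_1},\qquad r\ge\frac{100}{\varepsilon_2^2}\log\frac N{\eta_2}.$$
*Then the left side of (2) is at most $\varepsilon_0+\varepsilon_1+\varepsilon_2$ with probability at least $1-\eta_1-\eta_2$.*

The condition on $r$ in [1] has $\log(Nm/\eta_2)$ in place of $\log(N/\eta_2)$. The restriction $N\ge2$ is implicit there, in a union bound over $N(N-1)$ pairs. Combining the two theorems relates the finite features directly to the orbits.

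**Corollary 1 (Features and orbit distances).** *Let $N\ge2$ and $\varepsilon_0,\delta\in(0,1)$. Suppose that $n\ge3/\varepsilon_0$, $m\ge216\,\varepsilon_0^{-2}\log(N/\delta)$ and $r\ge900\,\varepsilon_0^{-2}\log(N/\delta)$. With probability at least $1-2\delta$, all pairs $i,j$ satisfy*
$$-s\beta-\varepsilon_0\le\langle\Phi(x_i),\Phi(x_j)\rangle-\big(s-d_G(x_i,x_j)\big)\le\frac\beta{4d}+\varepsilon_0 .$$

## 4 Learning in the Random Feature Space

Let $N$ training examples be drawn independently from a distribution $\rho_0$ on $\mathcal X_0\times\{\pm1\}$, where $\mathcal X_0\subseteq\mathcal X$ is the core set. Let $\rho$ be the test distribution on $\mathcal X\times\{\pm1\}$. For an $L$-Lipschitz loss $V$, write $\mathcal E(f)$, $\mathcal E_0(f)$ and $\hat{\mathcal E}(f)$ for the mean of $V(yf(x))$ under $\rho$, under $\rho_0$ and over the sample.

As in [1], we assume that $\mathcal E(f)=\mathcal E_0(f)$ for $G$-invariant $f$. This holds when a test point is a core point moved by a random group element, with its label unchanged. For $C>0$, the two function classes of [1] are
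$$\mathcal F_p=\Big\{\mathbb E_t\int_{-s}^s\alpha(t,\tau)\,\psi(\cdot,t,\tau)\,d\tau:\ |\alpha|\le C\Big\},$$
$$\tilde{\mathcal F}=\Big\{f_w=\frac hm\sum_{j,k}w_{jk}\,\hat\psi(\cdot,t_j,kh):\ \|w\|_\infty\le C\Big\}.$$

**Theorem 3 (Risk bound).** *Let $f_N^*$ minimize $\hat{\mathcal E}$ over $\tilde{\mathcal F}$. Fix $\delta\in(0,1)$ and $f\in\mathcal F_p$, for instance a minimizer of $\mathcal E$. With probability at least $1-3\delta$,*
$$\mathcal E(f_N^*)\le\mathcal E(f)+\frac{sLC}n+sLC\Big(\frac4{\sqrt N}+\frac2{\sqrt m}+\frac3{\sqrt r}\Big)\Big(1+\sqrt{2\log\tfrac1\delta}\Big).$$
*If $\rho=\rho_0$, the term $3/\sqrt r$ can be replaced by $1/\sqrt r$.*

The proof is in Appendix B. Compared with [1], the dependence on $V(0)$ and $\log m$ has gone, but two constants are larger.

- The coefficient of $LC\sqrt{2\log(1/\delta)/N}$ is $4s$ instead of $1$. Appendix B shows that the value $1$ is impossible.
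- The coefficient of $sLC/\sqrt r$ is $3$ instead of $2$. Functions in $\tilde{\mathcal F}$ are only approximately invariant, so passing from $\rho_0$ to $\rho$ has a cost, which the proof in [1] omits. We do not claim that $3$ is optimal.

## 5 Relation to Earlier Work

**Invariant Features.** The construction and the original forms of all three theorems are due to [1], which builds on [2, 4]. We keep the first step of that paper's proof, in which the threshold is integrated out. Its error terms $\delta_1,\delta_2$ reappear unchanged in [5], and we know of no earlier simplification of their proof. Raj et al. [6] study group-averaged Fourier features. For those features they already have a $1/r$ term in the kernel error and a risk bound without $\log m$.

**Distance Kernels.** It is known that step functions with isotropic weights and uniform thresholds produce a constant minus a multiple of the Euclidean distance. See Le Roux and Bengio [7], and the short derivation by reflection in Bach [8]. The same computation links projected distribution functions to the energy distance [9]. Our symmetry step is this computation. The formula in [8] concerns weights on the sphere, where nothing is rejected, so it does not give the bounds (1).

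**Probabilistic Tools.** Comparing a Gaussian with a dilated Gaussian is the exponential change of measure behind Chernoff's bound [10]. What we add is the observation that, after the symmetry step, this one comparison controls the entire error. The proof of Theorem 3 follows the scheme of Rahimi and Recht [11], as does the proof in [1].

## A Proofs of Theorems 1 and 2

### A.1 Proof of Theorem 1

Take $t\sim\mathcal N(0,I_d/d)$ and $g,g'\sim\mu$, all independent. Put $a=\langle x,gt\rangle$, $b=\langle z,g't\rangle$ and $W=|a-b|/2$. Given $g$ and $g'$, the variable $(a-b)/2$ is a centered Gaussian with standard deviation $\sigma=\|g^{-1}x-g'^{-1}z\|/(2\sqrt d)\le1/\sqrt d$. Its absolute value has mean $\sigma\sqrt{2/\pi}$. Since inversion preserves $\mu$,
$$\mathbb EW=d_G(x,z),\qquad \mathbb EW^2\le1/d .$$

**Symmetry.** On $A$ both $a$ and $b$ lie in $(-s,s)$, so
$$\int_{-s}^s\mathbf 1_{a\le\tau}\mathbf 1_{b\le\tau}\,d\tau=s-\max(a,b)=s-W-\frac{a+b}2 .$$
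The last term is odd in $t$, and $A=-A$. Hence
$$K_s(x,z)=\mathbb E\big[\mathbf 1_A(s-W)\big],\qquad\text{that is,}\qquad \Delta=\mathbb E\big[\mathbf 1_{A^c}(W-s)\big]. \tag{3}$$

**Dilation.** At a point $u$, the density of $t$ divided by the density of $\sqrt s\,t$ equals $s^{d/2}e^{-d\varepsilon\|u\|^2/(2s)}$. This is at most $\beta$ on $A^c$. Replacing $t$ by $\sqrt s\,t$ multiplies $W^2$ by $s$, so
$$\mathbb P(A^c)\le\beta,\qquad \mathbb E\big[\mathbf 1_{A^c}W^2\big]\le\beta s/d .$$
Now $-s\le W-s\le W^2/(4s)$, because $W\ge0$ and $(W-2s)^2\ge0$. Inserting this in (3) gives $-s\beta\le\Delta\le\beta/(4d)$.

**Conclusion.** From $\varepsilon-\log(1+\varepsilon)=\int_0^\varepsilon\frac{y}{1+y}\,dy\ge\varepsilon^2/4$ we get $\beta\le e^{-d\varepsilon^2/8}\le e^{-d\varepsilon^2/16}$. Therefore
$$\delta_2\ge s\beta,\qquad \delta_1\ge\frac\beta{2\sqrt d}\ge\frac\beta{4d}, \tag{4}$$
which proves part 1. Part 2 follows, since $\delta_1$ and $\delta_2$ lie between $0$ and $3e^{-d\varepsilon^2/16}$. Part 3 holds because $K_s(x,z)$ is by definition an $L^2$ inner product of $\psi(x,\cdot,\cdot)$ and $\psi(z,\cdot,\cdot)$. ∎

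### A.2 Proof of Theorem 2

Fix $x,z$ and keep the notation above. Write $M=\max(a,b)$, and let $\{y\}$ denote the fractional part of $y$. Expanding the inner product gives
$$\langle\Phi(x),\Phi(z)\rangle=\frac1{mr^2}\sum_{j=1}^m\sum_{i,l=1}^rH(t_j,g_i,g_l), \tag{5}$$
where
$$H(t,g,g')=\mathbf 1_A\,h\cdot\#\{-n<k\le n:\ kh\ge M\}\in[0,4].$$
For fixed $g,g'$, the number $M/h$ is almost surely not an integer, and then $H=\mathbf 1_A\big(s-M+h\{M/h\}\big)$.

**Mean.** For fixed $g,g'$, the symmetry step gives $\mathbb E_t[\mathbf 1_A(s-M)]=s\,\mathbb P(A)-\mathbb E_t[\mathbf 1_AW]$, and the last expectation lies in $[0,1]$. Thus $\mathbf 1_A(s-M)$ has mean $K_s(x,z)$ in the terms with $i\ne l$. In the remaining fraction $1/r$ of the terms, its mean is within $1$ of $K_s(x,z)$. By Lemma 1 below, the rounding term has mean between $0$ and $h/2\le1/n$. So
$$\big|\mathbb E\langle\Phi(x),\Phi(z)\rangle-K_s(x,z)\big|\le\frac1n+\frac1r. \tag{6}$$

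**Deviation.** Changing one template moves (5) by at most $4/m$. Changing one group element moves it by at most $8/r$. The squares of these bounds, summed over all $m+r$ variables, total $16/m+64/r$. Theorem 4 of Appendix C, with a union bound over two signs and $N^2$ pairs, gives (2).

For the last assertion take $\delta=\max(\eta_1,\eta_2)$. When $N\ge2$ we have $\log(2N^2/\delta)\le3\log(N/\delta)$. The right side of (2) is then at most
$$\varepsilon_0+\frac{\varepsilon_2}{100\log2}+\varepsilon_1+\sqrt{0.96}\,\varepsilon_2\le\varepsilon_0+\varepsilon_1+\varepsilon_2.\qquad∎$$

The trivial bound $\{M/h\}\le1$ would suffice for $n\ge s/\varepsilon_0$, which is the condition that the proof in [1] reaches. The next lemma is needed only for the condition $n\ge1/\varepsilon_0$ stated there.

**Lemma 1 (Rounding).** *For fixed $g,g'$ we have $\mathbb E_t\{M/h\}\le1/2$.*

*Proof.* Write $M=U+W$ with $U=(a+b)/2$. The jointly Gaussian variables $a,b$ have equal variances, so $U$ and $W$ are independent. For $\omega>0$ it follows that $\mathbb E\sin\omega M=\mathbb E\cos\omega U\cdot\mathbb E\sin\omega W$. The first factor is positive, as $U$ is a centered Gaussian. The second is nonnegative, as $W$ is zero or has a decreasing density on $[0,\infty)$. Now take expectations at $y=M/h$ in
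$$\{y\}=\frac12-\sum_{k\ge1}\frac{\sin2\pi ky}{\pi k}\qquad(y\notin\mathbb Z),$$
a series whose partial sums are uniformly bounded. ∎

## B Proof of Theorem 3

Put $B=2sC$, which bounds every function in both classes, and $\lambda=1+\sqrt{2\log(1/\delta)}$. Let $\bar f_w$ be the invariant function obtained from $f_w$ by replacing $\hat\psi$ with $\psi$. We use the following case of Theorem 4 three times.

> $(\ast)$ Suppose that a function of $q$ independent variables has mean at most $c/\sqrt q$, and that changing one variable moves it by at most $2c/q$. Then it is at most $c\lambda/\sqrt q$ with probability at least $1-\delta$.

**Templates.** Let $\alpha$ represent $f$, and put
$$F=\frac1m\sum_j\int_{-s}^s\alpha(t_j,\tau)\,\psi(\cdot,t_j,\tau)\,d\tau,\qquad T=\int|F-f|\,d\rho_0 .$$
The function $F$ is an average of $m$ independent functions bounded by $B$ with mean $f$. Each $F(x)$ thus has variance at most $B^2/m$, and $(\ast)$ applies to $T$ with $q=m$ and $c=B$.

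**Bins.** Let $v_{jk}$ be the average of $\alpha(t_j,\cdot)$ over $[(k-1)h,kh]$, so that $f_v\in\tilde{\mathcal F}$. Since $\psi$ is nondecreasing in $\tau$,
$$|\bar f_v-F|\le\frac{Ch}m\sum_{j,k}\big(\psi(\cdot,t_j,kh)-\psi(\cdot,t_j,(k-1)h)\big)\le Ch .$$

**Group elements.** Condition on the templates. For every admissible $w$,
$$|f_w-\bar f_w|\le D:=\frac{Ch}m\sum_{j,k}|\hat\psi-\psi|(\cdot,t_j,kh).$$
Each value of $\hat\psi$ has mean $\psi$ and variance at most $1/(4r)$, so $\mathbb ED(x)\le B/(2\sqrt r)$. Changing one $g_i$ moves $D(x)$ by at most $B/r$. Hence $(\ast)$ applies to $Q=\int D\,d\rho+2\int D\,d\rho_0$ with $q=r$ and $c=3B/2$.

**Training sample.** Condition on the templates and group elements, and put
$$Z=\sup_w\,(\mathcal E_0-\hat{\mathcal E})(f_w)-(\mathcal E_0-\hat{\mathcal E})(f_v).$$
The last term has mean zero, so Theorem 5 gives
$$\mathbb EZ\le2L\,\frac{Ch}m\sum_{j,k}\mathbb E\Big|\frac1N\sum_i\sigma_i\hat\psi(x_i,t_j,kh)\Big|\le\frac{2LB}{\sqrt N}.$$
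Since $|V(yf_w)-V(yf_v)|\le2LB$, changing one example moves $Z$ by at most $4LB/N$. Hence $(\ast)$ applies to $Z$ with $q=N$ and $c=2LB$.

**Conclusion.** We have
$$\begin{aligned}
\mathcal E(f_N^*)&\le\mathcal E_0(f_N^*)+L\textstyle\int D\,d(\rho+\rho_0),\\
\mathcal E_0(f_N^*)&\le\mathcal E_0(f_v)+Z,\\
\mathcal E_0(f_v)&\le\mathcal E(f)+L\big(\textstyle\int D\,d\rho_0+Ch+T\big).
\end{aligned}$$
The first line uses $\mathcal E(\bar f_w)=\mathcal E_0(\bar f_w)$, the second uses $\hat{\mathcal E}(f_N^*)\le\hat{\mathcal E}(f_v)$, and the third uses $\mathcal E_0(f)=\mathcal E(f)$. The excess risk is therefore at most $Z+L(T+Q+Ch)$, and a union bound finishes the proof. If $\rho=\rho_0$, the first line is not needed and we take $Q=\int D\,d\rho_0$ with $c=B/2$. ∎

**Why the printed constant must change.** As $m=n=r\to\infty$, the excess risk bound in [1, Theorem 3] tends to
$$\frac{8sLC+4V(0)}{\sqrt N}+LC\sqrt{\frac{2\log(1/\delta)}N}. \tag{7}$$
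Take $G$ trivial, $\mathcal X=\{x\}$, $\mathbb P(y=-1)=1/8$, the hinge loss, $s=3/2$ and $C=1/4$. Choose $d$ so large that $\mathbb P(A)\ge0.95$. On both classes the risk is $1-\frac34f(x)$, and the best $f\in\mathcal F_p$ has $f(x)=Cs\,\mathbb P(A)$.

With probability $8^{-N}$ all labels are $-1$. In that case $f_N^*(x)\to-Cs\,\mathbb P(A)$ in probability, so the excess risk tends to $\frac32Cs\,\mathbb P(A)>2.1\,C$. Set $\delta=8^{-N}/4$ and fix $N$ large. Since $\sqrt{2\log8}<2.04$, the quantity (7) is below $2.05\,C$. For large $m=n=r$, the printed bound therefore fails with probability greater than $3\delta$.

## C Standard Tools

Neither result is used for Theorem 1.

**Theorem 4 (Bounded differences [12]).** *Let $Z$ be a function of finitely many independent variables, such that changing the $i$-th moves $Z$ by at most $c_i$. With probability at least $1-\delta$,*
$$Z\le\mathbb EZ+\sqrt{\tfrac12\log(1/\delta)\textstyle\sum_ic_i^2}.$$

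**Theorem 5 (Symmetrization and contraction [13, Lemmas 26.2 and 26.9]).** *Let $\mathcal F$ be a uniformly bounded class, let $V$ be $L$-Lipschitz, and let $\sigma_1,\dots,\sigma_N$ be independent uniform signs, independent of the sample. Then*
$$\mathbb E\sup_{f\in\mathcal F}(\mathcal E_0-\hat{\mathcal E})(f)\le2L\,\mathbb E\sup_{f\in\mathcal F}\frac1N\sum_i\sigma_if(x_i).$$

## D Redrawing Rejected Templates

We prove part 2) of Remark 2, a variant that the computation in [1] does not treat. Let $p_k=\mathbb P(\chi_k^2<ds)$. The length and direction of $t$ are independent, $W$ is homogeneous of degree one in $t$, and weighting the $\chi_d$ density by its argument gives the $\chi_{d+1}$ density. So (3) yields the exact formula
$$K_s=s\,p_d-p_{d+1}\,d_G .$$
The error for the kernel $K_s/p_d$ is thus $(1-p_{d+1}/p_d)\,d_G\ge0$. Since $d_G<0.8/\sqrt d$, by (4) it suffices to show that $1-p_{d+1}/p_d\le0.6\,\beta$.

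Integration by parts gives
$$u_k(y):=\mathbb P(\chi_k^2<y)-\mathbb P(\chi_{k+2}^2<y)=\frac{(y/2)^{k/2}e^{-y/2}}{\Gamma(k/2+1)}.$$
For $d\ge2$ the claim follows from
$$p_d-p_{d+1}\le u_d(ds)=\beta\,u_d(d),\qquad p_d\ge u_d(d)+u_{d+2}(d)+u_{d+4}(d)\ge\big(1+\tfrac12+\tfrac16\big)u_d(d).$$
For $d=1$, the ratio $p_2/p_1=\mathbb E\big[|t|\,\big|\,t^2<s\big]/\mathbb E|t|$ increases with $s$, and at $s=1$ it exceeds $0.39/0.69>1/2$. On the other hand $0.6\,\beta\ge0.6\sqrt{2/e}>1/2$. Parts 2 and 3 of Theorem 1 follow as before. ∎
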